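# On the Monte Carlo Cost of the Equivalence between Node Embeddings and Structural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Srinivasan and Ribeiro showed that the most-expressive structural representation of a node set is an expectation over samples of an equivariant node embedding, and asked how well it can be learned from those samples. We answer this question for embeddings of finite precision. If each node's embedding takes $q$ values, the worst-case number of samples needed to tell apart two non-isomorphic $k$-node sets of an $n$-node graph is $(n/(k+q))^{\Theta(k)}$, whenever $k+q$ is below a small constant times $n$. In particular, precision has a sharp threshold. One sample suffices with $\lceil\log_2 n\rceil$ bits per node, while with $\log_2 n-14$ bits some graphs of bounded degree require $2^{\Omega(n)}$ samples. Links need $\Theta(n)$ samples at any fixed $q\ge3$. For $\sqrt n\le k=o(n)$ and $q\le k$ the answer is $\binom nk^{1-o(1)}$, so guessing the set at random is essentially optimal. The lower bounds allow computationally unlimited encoders and decoders that know the graph.

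## 1 Introduction

A structural representation gives isomorphic node sets the same value. A positional node embedding is a random assignment of vectors to nodes, and only its distribution has to respect the symmetries of the graph. Srinivasan & Ribeiro (2020, Theorem 2) connect the two. They show that there are an embedding $Z^\star$ and functions $f^{(k)}$ such that

$$\Gamma^\star(S,G)=\mathbb E\big[f^{(|S|)}((Z^\star_v)_{v\in S})\big]$$

is a most-expressive representation of the node set $S$ in the graph $G$. They recommend estimating this expectation from several Monte Carlo samples, and they leave the quality of such estimates as a question for future work.

Their $Z^\star$ gives every node a unique identifier, so it uses at least $\log_2 n$ bits per node. The Monte Carlo view suggests that a coarser embedding should also work if it is sampled more often. *Can a moderate number of extra samples make up for lower precision? Can a better encoder or decoder reduce that number?*

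In the worst case, both answers are no. The obstruction is equivariance itself, so it applies equally to randomized matrix factorization, variational auto-encoders and graph neural networks (GNNs) with random features.

*Contributions:* (a) We determine the worst-case number of samples for all set sizes and precisions, with upper and lower bounds whose exponents differ by a factor of two (Theorem 1). (b) For sets of at least $\sqrt n$ nodes we close this gap, up to a polylogarithmic factor in the base (Theorem 2). (c) We locate, within an additive constant number of bits, the precision at which the cost jumps from one sample to exponentially many (Corollary 1). (d) We obtain tight bounds for links and for the width of pooled embeddings (Corollaries 2 and 4).

## 2 Preliminaries

Logarithms are in base 2. Graphs have node set $V=\{1,\dots,n\}$. Our upper bounds allow directed and attributed graphs. Our lower bounds use simple undirected graphs without attributes.

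**Definition 1 (Joint isomorphism).** Two node sets of $G$ are *jointly isomorphic* if an automorphism of $G$ maps one to the other. The equivalence classes are called *orbits*. A most-expressive structural representation takes equal values on two sets of $G$ exactly when they lie in the same orbit.

**Definition 2 (Node embedding; Srinivasan & Ribeiro, 2020, Definition 12).** A *node embedding* assigns to each graph $G$ a distribution of $Z=(Z_v)_{v\in V}$, such that relabeling $G$ relabels the distribution in the same way. It is *$q$-valued* if all $Z_v$ lie in a fixed set of $q$ elements, which we call *colors*. An embedding with $b$ bits per node is $2^b$-valued.

We write $Z_S$ for the multiset $\{\!\{Z_v:v\in S\}\!\}$.

**Definition 3 (Sample complexity).** Let $Z^{(1)},\dots,Z^{(m)}$ be independent samples of an embedding of $G$. The embedding *separates $S$ from $T$ with $m$ samples* if some test, given $Z_R^{(1)},\dots,Z_R^{(m)}$, identifies $R$ with probability at least $2/3$ for both $R=S$ and $R=T$. The embedding and the test may depend on $G$, $S$ and $T$.

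Let $m^\star(n,k,q)$ be the least $m$ such that, in every $n$-node graph, any two $k$-sets from different orbits are separated with $m$ samples by some $q$-valued embedding. Throughout, $2\le k\le n/2$ and $2\le q\le n$.

**Remark 1 (Monte Carlo averages are covered).** Suppose that $\Gamma(S,G)=\mathbb E f((Z_v)_{v\in S})$ is a structural representation. Relabeling can list $S$ in any order, so the expectation does not depend on the order. Averaging $f$ over orders therefore preserves its mean and, by Jensen's inequality, does not increase its variance. The averaged function depends only on $Z_S$.

Now suppose that the $m$-sample average of $f$ has root mean square error below $\frac14\|\Gamma(S,G)-\Gamma(T,G)\|$ on both $S$ and $T$. By Chebyshev's inequality, choosing the nearer mean separates $S$ from $T$ with $m$ samples. Hence lower bounds on $m^\star$ apply to every estimator of this form.

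## 3 A Quantitative Theory of Node Embedding Samples

*Why should there be a lower bound at all?* Without equivariance, one bit and one sample suffice: mark the nodes of $S$. An equivariant embedding must treat all sets in the orbit of $S$ alike. It therefore has to find one coloring that looks different on a random member of the orbit of $S$ and on a random member of the orbit of $T$.

*Roadmap:* We first build graphs in which two orbits differ by the value of any prescribed quadratic form. We then bound the number of samples by the correlation between this form and the colors. The two theorems follow from two choices of the form. All proofs are in the Appendix.

### 3.1 On Graphs with Hard Orbits

Let $d\ge1$ and $D=2^d$. Consider $kd$ binary variables in $k$ blocks $x_1,\dots,x_k\in\mathbb F_2^d$. By a *quadratic form* $Q$ we mean a sum over $\mathbb F_2$ of distinct monomials, each a product of two different variables.

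Let $V_1,\dots,V_k$ be disjoint copies of $\mathbb F_2^d\times\mathbb F_2$. A *transversal* $v=(v_1,\dots,v_k)$ picks one element $v_i=(x_i,s_i)$ from each $V_i$. Its *sign* is

$$\psi(v)=(-1)^{s_1+\dots+s_k+Q(x_1,\dots,x_k)}.$$

**Lemma 1 (Quadratic forms as orbits).** Let $Q$ have $M$ monomials and let $n\ge34M+20kD$. There is an $n$-node graph $G_Q$ of maximum degree $O(D)$ whose nodes include $V_1,\dots,V_k$, such that:

1. every automorphism preserves each $V_i$;
2. two transversals are jointly isomorphic if and only if they have the same sign.

Let $v$ be a uniformly random transversal. For a function $h$ of $v$, define

$$\beta(h)=\mathbb E\big[\mathbb E[\psi\mid h]^2\big]=\sum_y\frac{B(y)^2}{P(y)},\qquad P(y)=\Pr[h=y],\quad B(y)=\mathbb E\big[\psi\,\mathbf 1\{h=y\}\big],$$

where the sum is over $y$ with $P(y)>0$.

A *readout* is a function $\rho$ of $k$ colors, listed in the order $V_1,\dots,V_k$. Definition 3 uses the readout that returns their multiset. For a coloring $z$ of the nodes, put $h_z(v)=\rho(z(v_1),\dots,z(v_k))$.

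**Lemma 2 (From colorings to samples).** Let $S$ and $T$ be transversals of opposite signs in $G_Q$. Suppose that $\beta(h_z)\le\beta_0$ for every $q$-coloring $z$. Then, for every $q$-valued embedding, a test that sees the readout of each sample needs at least $1/(18\beta_0)$ samples to separate $S$ from $T$.

### 3.2 On the Number of Samples

Taking $Q$ to be a sum of inner products gives the lower bound in our first theorem.

**Theorem 1 (The trade-off between precision and samples).** For all $n$, $k$ and $q$,

$$\frac1{18}\left(\frac{n}{2700\,(k+q)}\right)^{k/2}\;\le\; m^\star(n,k,q)\;\le\;3\left(\frac{9n}{k+q}\right)^{k}.$$

Reaching the exponent $k$ requires a form that has almost no correlation with any product of functions of single blocks. Define

$$\eta(Q)=\sup\Big\{\Big|\mathbb E_x\,(-1)^{Q(x)}\prod_{i} f_i(x_i)\Big|\;:\;f_i:\mathbb F_2^d\to\mathbb C,\ \ \mathbb E|f_i|^2\le1\Big\}.$$

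The next lemma shows that $\eta$ controls what a multiset of colors can reveal. The loss is only $e^k$ times the number of multisets, which can be far below the number $q^k$ of color sequences.

**Lemma 3 (Multisets and product functions).** For the multiset readout and every $q$-coloring $z$,
$$\beta(h_z)\le e^k\binom{k+q-1}{k}\,\eta(Q)^2 .$$

**Lemma 4 (Forms with small correlation).** For every $K\ge D$, some quadratic form in $K$ blocks has $\eta(Q)^2\le(400/D)^K$.

**Theorem 2 (The exponent for large sets).** If $k\ge\sqrt n$, then

$$m^\star(n,k,q)\;\ge\;\frac1{18}\left(\frac{n}{10^6\,(k+q)\log^2(n/k)}\right)^{k}.$$

Thus, if $k\ge\sqrt n$ and $k+q\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $m^\star=(n/(k+q))^{(1\pm o(1))k}$.

## 4 Results

This section applies the theorems to particular tasks. The constants are not optimized.

### 4.1 Results on Precision

**Corollary 1 (A sharp threshold).**

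(a) With $\lceil\log n\rceil$ bits per node, there is an embedding of which one sample determines the orbit of every node set, for a decoder that knows the graph.

(b) For all large $n$, some $n$-node graph of bounded degree has two non-isomorphic sets that no embedding with at most $\log n-14$ bits per node separates with fewer than $2^{\Omega(n)}$ samples.

(c) One bit per node and $2^{n+1}$ samples suffice to separate any given pair of non-isomorphic sets.

Hence the precision of the identifiers used by Srinivasan & Ribeiro (2020) can be lowered by only a constant number of bits before the cost becomes exponential.

**Corollary 2 (Links and triads).** For fixed $k\ge2$ and $q\ge3$, $m^\star(n,k,q)$ is $\Omega(n^{k/2})$ and $O(n^{k-1})$. In particular, it is $\Theta(n)$ for links, and between $\Omega(n^{3/2})$ and $O(n^2)$ for triads.

**Corollary 3 (Guessing is essentially optimal).** If $\sqrt n\le k=o(n)$ and $q\le k$, then $m^\star(n,k,q)=\binom nk^{1-o(1)}$. If also $q\to\infty$, a single $q$-valued embedding identifies the orbit of any $k$-set, with probability at least $2/3$, from $\binom nk^{1+o(1)}$ samples.

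### 4.2 Results on Other Readouts

The experiments of Srinivasan & Ribeiro (2020) sum the embeddings over $S$ before applying a neural network. For such readouts, a lower bound holds even when the embeddings have far more than $\log n$ bits.

**Corollary 4 (The width of pooled embeddings).** Let $k$ be even and $n\ge120k$. Suppose that embeddings lie in a commutative semigroup with at most $2^w$ elements, and that the test sees only $\sum_{v\in S}Z_v$ from each sample. Then some pair of non-isomorphic $k$-sets in an $n$-node graph requires

$$\frac{2^{-w}}{18}\left(\frac n{120k}\right)^{k/2}$$

samples. Conversely, with $w=\lceil2\log\binom nk\rceil$, one sample can determine the orbit of every $k$-set.

This covers max pooling. It also covers sum and mean pooling of $p$ coordinates with $b$ fixed-point bits each, with $w=p(b+\lceil\log k\rceil)$. Taking $k=2\lfloor n/480\rfloor$ shows that embeddings with $O(\log n)$-bit coordinates need either dimension $\Omega(n/\log n)$ or $2^{\Omega(n)}$ samples.

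**Remark 2 (Following nodes across samples).** Suppose that the test is also told which $V_i$ each color came from. For $n\ge120k$, the proof of Theorem 1 still gives the lower bound $\frac1{18}(n/(120kq))^{k/2}$. At $k=\lfloor n/(240q)\rfloor$, this is $2^{\Omega(n/q)}$ once $n/q$ is large.

## 5 Related Work

*Expressiveness without sample bounds:* Random identifiers make GNNs more expressive in expectation (Murphy et al., 2019), and Srinivasan & Ribeiro (2020) extend this idea to node sets. The labeling trick obtains most-expressive representations by recomputing embeddings for each target set or a subset of it (Zhang et al., 2021; Wang et al., 2025). Our upper bound in Corollary 2 is a randomized form of subset labeling. Bevilacqua et al. (2025) and Lawrence et al. (2025) study which functions and distributions symmetry breaking can represent. Kanatsoulis et al. (2025) bound the number of samples needed to estimate a random-feature encoding to a given additive error. Our results show how small that error may have to be before orbits are distinguished.

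*Lower bounds:* The closest result we know is due to Nerem et al. (2026). They prove that Weisfeiler–Leman refinement started from independent uniform $q$-colorings needs $\exp(\Omega(n/q^{10}))$ trials to distinguish certain pairs of graphs. That bound concerns one type of encoder and a graph-level task, which an unrestricted encoder solves with one bit and one sample. Ours concern node sets and hold for every equivariant encoder, so neither result implies the other. Our bound stays at $2^{\Omega(n)}$ up to linearly many colors, and it comes with matching upper bounds. Loukas (2020) uses communication complexity to bound the capacity of message passing, whereas we place no limit on communication inside the encoder.

*Techniques:* Lemma 1 builds on the parity gadgets of Cai et al. (1992). In our version the automorphisms act nonuniformly on each gadget, which lets the orbits encode a quadratic form on only $O(M+kD)$ nodes. Lemma 2 is a standard testing argument of the kind used for inference under communication constraints (Acharya et al., 2020). The inner product estimate in Theorem 1 is classical (Chor & Goldreich, 1988).

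In quantum terminology, $\eta(Q)$ is the largest overlap of a graph state with a product state. Lemma 4 combines a net argument, as in Gross et al. (2009), with the description of stabilizer moments by self-orthogonal codes, as in Gross et al. (2021). Ghosh et al. (2024) show that random graph states on qubits have nearly minimal overlap. We need blocks of growing dimension, so we include a proof. Lemma 3 rests on the permanent inequality of Gurvits (2008).

## 6 Conclusions

The equivalence between node embeddings and structural representations has a worst-case cost of $(n/(k+q))^{\Theta(k)}$ samples. Below $\log n-O(1)$ bits per node, no encoder or decoder avoids an exponential cost for large sets. These are worst-case results on highly symmetric graphs, and they do not predict the cost on a particular dataset.

The constant in the exponent remains open for $3\le k<\sqrt n$. For fixed $k$ and $q\ge3$, the exponent of $n$ lies between $k/2$ and $k-1$. Lemma 4 cannot settle this case, because it needs at least as many blocks as each block has values.

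# Appendix

## A Preliminaries

**Parity.** Take a connected graph with a demand in $\mathbb F_2$ at each vertex, and suppose that the demands sum to zero. Then the edges can be given values in $\mathbb F_2$ whose sum at each vertex equals its demand. To see this, pair the vertices of demand 1 and add up paths joining the pairs.

**Properties of $\beta$.** Revealing more information cannot decrease $\beta$, by Jensen's inequality. If $\psi$ is a product over disjoint groups of coordinates and $h$ lists one statistic for each group, then $\beta$ is the product of the values for the groups, by independence.

**Symmetrization.** A coloring $z$ of a graph $G$ defines a node embedding as follows. On an input isomorphic to $G$, draw a uniformly random isomorphism $g$ from the input to $G$ and set $Z_v=z(g(v))$. On other inputs, use a constant. On $G$, the multiset $Z_S$ then consists of the colors of a uniformly random member of the orbit of $S$.

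If an event has probability at least $p$ for $Z_S$ and probability zero for $Z_T$, then $\lceil2/p\rceil$ samples separate $S$ from $T$, since $e^{-2}<1/3$.

**Permanents (Gurvits, 2008).** Every nonnegative $k\times k$ matrix $A$ satisfies

$$\operatorname{per}A\;\ge\;\frac{k!}{k^k}\,\inf_{u\in\mathbb R_{>0}^k}\frac{\prod_i(Au)_i}{\prod_j u_j}.\tag{1}$$

## B Proofs of Theorems, Lemmas and Corollaries

**Lemma 1.** *For $n\ge34M+20kD$, there is an $n$-node graph of maximum degree $O(D)$ whose automorphisms preserve each $V_i$ and whose orbits on transversals are the two sign classes.*

*Proof.* In this proof, $x_a$ and $x_b$ denote individual variables.

*Step 1: an auxiliary network.* We call its vertices *junctions* and its edges *wires*. Each junction $J$ has a set $X_J$ of variables, called its *window*. The junctions are as follows.

- For each monomial $x_ax_b$ of $Q$, there is a junction with window $\{x_a,x_b\}$ and *charge* $c_J(x)=x_ax_b$.
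- For $i\le k$ and $j\le d$, there is a junction $J_{i,j}$ with charge $0$, whose window is the first $j$ variables of block $i$.
- For $i\le k$, there is a *terminal* $O_i$, whose window is all of block $i$.

The wires form the following paths.

- For each $i$, the path $J_{i,1},\dots,J_{i,d},O_i$.
- The path $J_{1,1},\dots,J_{k,1}$.
- For the $j$-th variable of block $i$, a path that starts at $J_{i,j}$ and visits the junctions of all monomials containing that variable.

The network is connected. Terminals have degree 1, and other junctions have degree between 2 and 4. For each variable $x_a$, the junctions whose windows contain $x_a$ induce a connected subnetwork $\mathcal N_a$ with exactly one terminal.

*Step 2: the graph.* A *state* of $J$ assigns a bit to each variable in $X_J$ and a bit $t_f$ to each wire $f$ at $J$. If $J$ is not a terminal, we require

$$\sum_{f\ni J}t_f=c_J(x).\tag{2}$$

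The states of $J$ form its *fiber*. We identify the fiber of $O_i$ with $V_i$, taking $s_i$ to be the bit on its wire.

All states are nodes of $G_Q$. When a wire $f$ joins $J$ and $J'$, a state of $J$ and a state of $J'$ are adjacent if they agree on $t_f$ and on $X_J\cap X_{J'}$. Every state has a neighbor in each adjacent fiber, because a nonterminal junction has another wire with which to satisfy (2).

Next add a path with one node for each junction, and join that node to the whole fiber of the junction. Attach one leaf to every path node and a second leaf to the first path node. These leaves are the only nodes of degree 1. Hence every automorphism fixes the path pointwise and preserves every fiber.

A monomial fiber has at most $32$ states. The fiber of $J_{i,j}$ has at most $2^{j+3}$, and a terminal fiber has $2D$. There are $M+k(d+1)\le M+kD$ junctions. The number of nodes is therefore at most

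$$32M+16k(D-1)+2kD+2(M+kD)+1\le34M+20kD.$$

Add isolated nodes to reach $n$. All degrees are $O(D)$.

*Step 3: automorphisms preserve the sign.* A *section* chooses one state from each fiber so that the choices are adjacent along every wire. Since each $\mathcal N_a$ is connected, a section is the same as a global assignment $(x,t)$ satisfying every equation (2).

Summing these equations gives $\sum_is_i=Q(x)$. Conversely, if $\sum_is_i=Q(x)$, the parity fact with demands $c_J(x)$ and $s_i$ supplies the wire values of a section. So a transversal extends to a section exactly when its sign is $+1$. Automorphisms map sections to sections, and thus preserve the sign.

*Step 4: each sign class is one orbit.* Let $\alpha\in\mathbb F_2^{kd}$ and $\gamma\in\mathbb F_2^k$ satisfy $\sum_i\gamma_i=Q(\alpha)$. At each nonterminal junction we can write

$$c_J(x+\alpha)+c_J(x)=c_J(\alpha)+\sum_{x_a\in X_J}\lambda_{J,a}\,x_a$$

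with constants $\lambda_{J,a}\in\mathbb F_2$.

By the parity fact, there are wire values $u_f$ with demand $c_J(\alpha)$ at each nonterminal $J$ and demand $\gamma_i$ at $O_i$. For each variable $x_a$, there are also wire values $u_{f,a}$, supported on $\mathcal N_a$, with demand $\lambda_{J,a}$ at each nonterminal of $\mathcal N_a$. Here the demand at the terminal of $\mathcal N_a$ is chosen to make the total zero.

Consider the substitution

$$x\mapsto x+\alpha,\qquad t_f\mapsto t_f+u_f+\sum_a u_{f,a}\,x_a ,$$

with the old values of $x$ on the right. The change to $t_f$ involves only variables in the windows of both ends of $f$. The substitution therefore acts on each fiber separately and preserves adjacency. It is injective and preserves (2). Extended by the identity on the remaining nodes, it is an automorphism.

This automorphism sends the transversal $((0,s_i))_i$ to $((\alpha_i,s_i+\gamma_i))_i$, where $\alpha_i$ is the $i$-th block of $\alpha$. As $\alpha$ and $\gamma$ vary, we reach every transversal of the same sign. Both sign classes contain a transversal with $x=0$. ∎

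**Lemma 2.** *If $\beta(h_z)\le\beta_0$ for all $q$-colorings $z$, then separating transversals of opposite signs takes at least $1/(18\beta_0)$ samples.*

*Proof.* We may assume that $\beta_0\le1$ and that $S$ has sign $+1$. Fix $z$. The sign of a uniform transversal is balanced, so the law of $h_z$ given $\psi=\pm1$ is $P^z_\pm=P\pm B$. The affinity of these two laws satisfies

$$\sum_y\sqrt{P^z_+(y)P^z_-(y)}=\sum_y\sqrt{P(y)^2-B(y)^2}\ge\sum_y\Big(P(y)-\frac{B(y)^2}{P(y)}\Big)\ge1-\beta_0 .$$

By Definition 2, the law of $Z$ on $G_Q$ is invariant under automorphisms. By Lemma 1, the readout then has the same law on all transversals of a given sign. We may therefore replace $S$ or $T$ by a uniform transversal of the same sign, independent of $Z$. So the readouts on $S$ and $T$ have laws $\mathbb E_ZP_+^Z$ and $\mathbb E_ZP_-^Z$.

Affinity is jointly concave and is multiplicative over independent samples. The laws of $m$ samples thus have affinity $\mathcal A\ge(1-\beta_0)^m\ge1-m\beta_0$. Separation requires total variation distance at least $1/3$, and this distance is at most $\sqrt{1-\mathcal A^2}$. Hence $\mathcal A\le\sqrt8/3<1-1/18$, which gives the claim. ∎

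**Theorem 1.** *We have $\frac1{18}\big(\frac n{2700(k+q)}\big)^{k/2}\le m^\star\le3\big(\frac{9n}{k+q}\big)^k$.*

*Proof. Lower bound.* The claim is trivial if $n<120k$. Otherwise, let $d\ge2$ be the largest even integer with $30kD\le n$, so that $kD>n/120$. Write $k=2\ell$ or $k=2\ell+3$, and start with

$$Q=\sum_{i=1}^{\ell}\langle x_i,x_{\ell+i}\rangle .$$

If $k$ is odd, split the last three blocks into halves $(u_j,r_j)\in\mathbb F_2^{d/2}\times\mathbb F_2^{d/2}$ for $j=1,2,3$, and add

$$\langle r_1,u_2\rangle+\langle r_2,u_3\rangle+\langle r_3,u_1\rangle$$

to $Q$. In both cases $M=kd/2\le kD/4$, so Lemma 1 applies.

Fix a $q$-coloring $z$. We bound $\beta$ for a statistic that reveals more than the multiset of colors. It reveals the multiset of colors of $v_1,\dots,v_\ell$, the nodes $v_{\ell+1},\dots,v_{2\ell}$ themselves, and, if $k$ is odd, the individual colors of the last three nodes. Then $\beta$ is a product of a factor $\beta'$ for the first $2\ell$ coordinates and, for odd $k$, a factor $\beta''$ for the last three.

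*The first factor.* Let $h$ be any statistic of $v_1,\dots,v_\ell$ with at most $N$ values. Write $x=(x_1,\dots,x_\ell)$ and $x'=(x_{\ell+1},\dots,x_{2\ell})$, and put

$$g_y(x)=\mathbb E_{s_1,\dots,s_\ell}\big[(-1)^{s_1+\dots+s_\ell}\,\mathbf 1\{h=y\}\big].$$

Then $\mathbb E g_y^2\le\mathbb E|g_y|\le\Pr[h=y]$. Parseval's identity gives

$$\beta'=\sum_y\frac{\mathbb E_{x'}\big(\mathbb E_x\,g_y(x)(-1)^{\langle x,x'\rangle}\big)^2}{\Pr[h=y]}=\sum_y\frac{D^{-\ell}\,\mathbb E g_y^2}{\Pr[h=y]}\le ND^{-\ell}.\tag{3}$$

For multisets,

$$N=\binom{q+\ell-1}{\ell}\le\frac{(k+q)^\ell}{\ell!}\le e^k\Big(\frac{k+q}k\Big)^{\ell}.$$

*The second factor.* Give $\mathbb F_2^d\times\mathbb F_2$ the uniform probability measure. For $a,b\in\mathbb F_2^{d/2}$, the functions

$$\phi_{ab}(u,r,s)=D^{1/4}\,\mathbf 1\{u=a\}\,(-1)^{s+\langle r,b\rangle}$$

are orthonormal. The part of the sign that depends on the last three nodes is

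$$\psi''=D^{-3/4}\sum_{a,b,c}\phi_{ab}\otimes\phi_{bc}\otimes\phi_{ca}.$$

Let $\Pi_j$ be conditional expectation given the color of the $j$-th of these nodes. It is an orthogonal projection of rank at most $q$. Define matrices $A_j$ by

$$A_j[(a,a'),(b,b')]=\langle\phi_{ab},\Pi_j\phi_{a'b'}\rangle .$$

By Bessel's inequality, their Frobenius norms are at most $\sqrt q$. Therefore

$$\beta''=\langle\psi'',(\Pi_1\otimes\Pi_2\otimes\Pi_3)\psi''\rangle=D^{-3/2}\operatorname{tr}(A_1A_2A_3)\le(q/D)^{3/2}.\tag{4}$$

Since $k^3\le3^k$, we have $q^{3/2}\le3^{k/2}((k+q)/k)^{3/2}$. For either parity of $k$, (3) and (4) now give

$$\beta(h_z)\le\Big(\frac{3e^2(k+q)}{kD}\Big)^{k/2}\le\Big(\frac{2700(k+q)}{n}\Big)^{k/2}.$$

Lemma 2 completes the lower bound.

*Upper bound.* Let $\mathcal O$ be the orbit of $S$, and let $r=\max(k,q-1)\ge(k+q)/3$. By averaging, some $r$-set $R$ contains at least a fraction

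$$p=\binom rk\Big/\binom nk\ge\Big(\frac r{en}\Big)^k\ge\Big(\frac{k+q}{9n}\Big)^k$$

of the members of $\mathcal O$.

Color all nodes outside $R$ with one color, called blank. If $q-1\ge k$, give the nodes of $R$ distinct other colors. Otherwise $|R|=k$, and we give all its nodes the same non-blank color. In both cases, a multiset of $k$ colors without blanks determines the underlying subset of $R$.

After symmetrization, the event that this subset exists and belongs to $\mathcal O$ has probability at least $p$ for $S$ and zero for $T$. So $\lceil2/p\rceil\le3/p$ samples suffice. ∎

For Remark 2, apply Lemma 2 with the identity readout, and use (3) with $N=q^\ell$ together with (4). This gives $\beta\le(q/D)^{k/2}$.

**Lemma 3.** *For the multiset readout, $\beta(h_z)\le e^k\binom{k+q-1}k\eta(Q)^2$.*

*Proof.* There are $\binom{k+q-1}k$ multisets. It suffices to prove $B(y)^2\le e^k\eta(Q)^2P(y)$ for each multiset $y$.

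Let $C$ be the set of colors in $y$, and let $y_c$ be the multiplicity of $c$. Let $p_i(c)$ be the fraction of $V_i$ with color $c$. Define

$$F(\lambda)=\frac{\prod_{i}\sum_{c\in C}p_i(c)\lambda_c}{\prod_{c\in C}\lambda_c^{y_c}},\qquad\kappa=\inf_{\lambda\in\mathbb R_{>0}^C}F(\lambda).$$

*Bounding $B(y)$ from above.* Fix $\lambda$. For complex numbers $(\zeta_c)_{c\in C}$ of modulus 1, let $f(u)=\sqrt{\lambda_{z(u)}}\,\zeta_{z(u)}$ for each node $u$ with $z(u)\in C$, and let $f(u)=0$ otherwise.

Averaging $(-1)^{s_i}f(x_i,s_i)$ over $s_i$ does not increase its $L^2$ norm. The definition of $\eta$ thus gives

$$\Big|\mathbb E\,\psi(v)\prod_if(v_i)\Big|^2\le\eta(Q)^2\prod_i\sum_{c\in C}p_i(c)\lambda_c .$$

The expectation is a polynomial in $\zeta$, and its coefficient of $\prod_c\zeta_c^{y_c}$ is $B(y)\prod_c\lambda_c^{y_c/2}$. A coefficient is bounded by the maximum modulus on the torus. Hence $B(y)^2\le\eta(Q)^2F(\lambda)$ for every $\lambda$, and so $B(y)^2\le\eta(Q)^2\kappa$.

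*Bounding $P(y)$ from below.* List $y$ as $c_1,\dots,c_k$ and put $A_{ij}=p_i(c_j)$. Then $P(y)=\operatorname{per}A/\prod_cy_c!$.

Given $u\in\mathbb R_{>0}^k$, set $\lambda_c=\sum_{j:c_j=c}u_j$. The AM–GM inequality gives $\prod_ju_j\le\prod_c(\lambda_c/y_c)^{y_c}$. Therefore

$$\frac{\prod_i(Au)_i}{\prod_ju_j}\ge F(\lambda)\prod_cy_c^{y_c}\ge\kappa\prod_cy_c!\,.$$

By (1) and $k!/k^k\ge e^{-k}$, we get $P(y)\ge e^{-k}\kappa$. Combining the two bounds proves the lemma. ∎

**Lemma 4.** *If $K\ge D$, some quadratic form in $K$ blocks has $\eta(Q)^2\le(400/D)^K$.*

*Proof.* Let $Q=\sum_{a\le b}\xi_{ab}x_ax_b$, where $a$ and $b$ index the $Kd$ individual variables and the $\xi_{ab}$ are independent uniform bits. The diagonal terms are linear and do not affect $\eta$, so we may delete them at the end.

*A moment bound.* Let $\phi:\mathbb F_2^{Kd}\to\mathbb C$ satisfy $\sum_x|\phi(x)|^2=1$, and put $L_Q(\phi)=\sum_x\phi(x)(-1)^{Q(x)}$. We claim that, for every integer $t\ge1$,

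$$\mathbb E_Q|L_Q(\phi)|^{2t}\le2^{2t^2}.\tag{5}$$

Expand the power as a sum over $x^1,\dots,x^{2t}$. A term has zero expectation unless $\sum_jx_a^jx_b^j=0$ for all $a\le b$. This condition says that the rows $(x_a^1,\dots,x_a^{2t})$ span a self-orthogonal subspace $\mathcal C$ of $\mathbb F_2^{2t}$. Such a subspace has dimension at most $t$, so there are at most $2^{2t^2}$ of them.

Fix $\mathcal C$, and choose a set $I$ of coordinates such that the projection $\mathcal C\to\mathbb F_2^I$ is bijective. The projection to the complement of $I$ is also injective. Indeed, suppose that a word of $\mathcal C$ vanishes outside $I$ and equals 1 at some $j\in I$. It then has inner product 1 with the word that restricts to the $j$-th unit vector on $I$, contradicting self-orthogonality.

Thus, among tuples whose rows lie in $\mathcal C$, each of $(x^j)_{j\in I}$ and $(x^j)_{j\notin I}$ determines the tuple. Summing over these tuples and applying Cauchy–Schwarz gives

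$$\sum\prod_j|\phi(x^j)|\le\Big(\sum\prod_{j\in I}|\phi(x^j)|^2\Big)^{1/2}\Big(\sum\prod_{j\notin I}|\phi(x^j)|^2\Big)^{1/2}\le1 .$$

Summing over $\mathcal C$ proves (5).

*A net.* The unit sphere of $\mathbb C^D$ has a $\frac12$-net with at most $5^{2D}$ points. Sum (5), with $t=D$, over all tensor products of $K$ net points. It follows that, for some $Q$, every such product $\phi$ satisfies

$$|L_Q(\phi)|^2\le\big(5^{2DK}\,2^{2D^2}\big)^{1/D}=25^K4^D\le100^K .$$

The norm of a linear functional is at most twice its maximum modulus on a $\frac12$-net. Applying this to one factor at a time gives $|L_Q(\phi)|^2\le400^K$ for all products of unit vectors. Rescaling each factor to the uniform probability measure yields $\eta(Q)^2\le400^KD^{-K}$. ∎

**Theorem 2.** *If $k\ge\sqrt n$, then $m^\star\ge\frac1{18}\big(\frac{n}{10^6(k+q)\log^2(n/k)}\big)^k$.*

*Proof.* The claim is trivial if $n<110k$. Otherwise, let $d\ge1$ be the largest integer with $55kDd^2\le n$. Then $d+1\le\log(n/k)$, and maximality gives

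$$kD>\frac n{110\log^2(n/k)}.$$

Also $D\le n/k\le k$. We can therefore partition the $k$ blocks into groups whose sizes lie in $[D,2D)$. Apply Lemma 4 to each group, and let $Q$ be the sum of the resulting forms.

The expectation defining $\eta$ factors over the groups, so $\eta(Q)^2\le(400/D)^k$. A group of $K$ blocks contributes at most $(Kd)^2/2\le KDd^2$ monomials. Hence $M\le kDd^2$, and Lemma 1 applies.

By Lemma 3 and $\binom{k+q-1}k\le(e(k+q)/k)^k$, every $q$-coloring satisfies

$$\beta(h_z)\le\Big(\frac{400e^2(k+q)}{kD}\Big)^k\le\Big(\frac{10^6(k+q)\log^2(n/k)}{n}\Big)^k .$$

Lemma 2 completes the proof. ∎

**Corollary 1** *(the precision threshold).*

*Proof.* (a) For each isomorphism class, symmetrize an injective coloring of one representative. Then $Z_S$ names a member of the orbit of $S$.

(b) Use the graph from Theorem 1 with $k=q=\lfloor n/2^{14}\rfloor$. Since $n/(2700(k+q))>3$, at least $3^{k/2}/18$ samples are needed. Here $D\le n/(30k)$ is bounded, so the degree is bounded.

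(c) Sets of different sizes are separated by the size of the multiset. For sets of equal size, symmetrize the indicator function of $S$. The event that all observed colors are 1 has probability at least $1/\binom n{|S|}\ge2^{-n}$ for $S$, and zero for $T$. ∎

**Corollary 2** *(links and triads).*

*Proof.* The lower bound is Theorem 1. For the upper bound, let $\mathcal O$ be the orbit of $S$. By double counting, some $(k-1)$-set $R$ lies in at least a fraction $k/\binom n{k-1}$ of the members of $\mathcal O$.

Give $R$ color 1. Give a node $v\notin R$ color 2 if $R\cup\{v\}\in\mathcal O$, and color 0 otherwise. A $k$-set shows $k-1$ ones and one two exactly when it contains $R$ and belongs to $\mathcal O$. After symmetrization, $O(n^{k-1})$ samples suffice. ∎

**Corollary 3** *(guessing is essentially optimal).*

*Proof.* Let $N=\binom nk$. Since $n/k\to\infty$, we have $\log N=(1+o(1))\,k\log(n/k)$. Theorem 2 gives $m^\star\ge N^{1-o(1)}$, and the proof of Corollary 1(c) gives $m^\star\le2N$.

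For the second claim, let $H=\lceil N^{1/(q-1)}\rceil$. Give the orbits of $k$-sets distinct codes in $\{1,\dots,H\}^{q-1}$, chosen once for each isomorphism class of graphs. Write $a_c(R)$ for the $c$-th digit of the code of the orbit of $R$.

To sample the embedding, draw a uniform $k$-set $R$ and a uniform color $c\in\{1,\dots,q-1\}$. With probability $a_c(R)/H$, give all of $R$ color $c$. Leave all other nodes blank. This distribution is equivariant.

A $k$-set $S$ is entirely colored $c$ with probability $\mu\,a_c(S)$, where $\mu=1/(N(q-1)H)$. Among $m$ samples, the number of such events has variance at most $m\mu H$. By Chebyshev's inequality, rounding recovers $a_c(S)$ except with probability $4H/(m\mu)$. So $m=12N(q-1)^2H^2$ samples recover all digits with probability at least $2/3$. This is $N^{1+o(1)}$ when $q\to\infty$ and $q\le k$. ∎

**Corollary 4** *(the width of pooled embeddings).*

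*Proof.* Use the graph from Theorem 1 with $k=2\ell$. The pooled value is determined by the partial sum over $v_1,\dots,v_\ell$ together with the nodes $v_{\ell+1},\dots,v_k$. The partial sum takes at most $2^w$ values, so (3) gives $\beta(h_z)\le2^wD^{-k/2}$. Lemma 2 and $D>n/(120k)$ give the lower bound.

For the converse, color the nodes with independent uniform vectors in $\mathbb F_2^w$. Two different $k$-sets have equal sums with probability $2^{-w}\le\binom nk^{-2}$. By a union bound, some coloring gives all $k$-sets distinct sums. After symmetrization, one pooled sample names a member of the orbit of $S$. ∎
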